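# Graph norm universality of boundary constrained Gaussian processes on non-smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dalton et al. (2024) showed that a universal kernel multiplied by an approximate distance function (ADF) approximates uniformly every continuous function that vanishes on the boundary. We strengthen this to simultaneous approximation of the function, uniformly, and of its Laplacian, in $L^2$. The result holds in every dimension $D\ge2$ when the singular boundary points form a set of zero capacity. It covers all convex domains, polyhedra and planar Lipschitz domains, and it includes solutions outside $H^2$. On these domains the ADF can always be taken to be the torsion function or the principal eigenfunction. The theorem is sharp in three respects. Our condition on the boundary decay of the ADF is necessary on smooth domains and polygons, every compact set of positive capacity in a hyperplane is the singular set of a counterexample, and the exponent 2 cannot be increased.

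**Keywords:** Physics-informed machine learning, Gaussian processes, universal kernels, non-smooth domains, capacity

## 1. Introduction

Physics-informed Gaussian processes learn the solution of a linear partial differential equation (PDE) from observations of the solution and of the forcing term. A *boundary constrained Gaussian process* (BCGP) also builds the boundary condition into the prior. For Dirichlet conditions on a domain $\Omega$, its kernel is

$$\tilde k(x,x')=\phi(x)\phi(x')k(x,x'),\tag{1}$$

where the *approximate distance function* (ADF) $\phi$ is continuous on $\bar\Omega$, positive in $\Omega$ and zero on $\partial\Omega$. Dalton et al. (2024, Theorem 13) proved that, for universal $k$, the reproducing kernel Hilbert space (RKHS) of $\tilde k$ is uniformly dense in the continuous functions that vanish on $\partial\Omega$.

Observations of the forcing term involve second derivatives, which uniform approximation does not control. We therefore ask when the RKHS can also make the PDE residual small. The answer depends on the ADF and on the geometry, and it can be negative on a polygon.

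### 1.1 Related Work

Trial functions of the form $\phi v$ go back to Kantorovich and Krylov (1958). Their approximation properties have been studied for smooth targets or in the energy norm, for instance by Rvachev et al. (2000) and Höllig et al. (2001). Müller and Zeinhofer (2022) showed that, with exact boundary values, the residual controls the $H^2$ error on $C^{1,1}$ and convex domains.

The closest approximation result we know is that of Tepakbong et al. (2026). For domains of class at least $C^{4,\kappa}$, smooth data and a smooth ADF with non-vanishing normal derivative, they show that $u/\phi$ is smooth up to the boundary and deduce $H^2$ rates for neural networks. For kernels, Bona-Pellissier et al. (2026) prove consistency of physics-informed regression under the assumption that the RKHS is dense in the target space. Sukumar and Roy (2026) discuss the unbounded Laplacian of standard ADFs at the vertices of convex polygons. It is classical that overly regular trial spaces can miss singular solutions at re-entrant corners (Grisvard, 1985; Costabel and Dauge, 2002).

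Our proof uses the monotonicity formula of Alt et al. (1984), in the form due to Caffarelli et al. (2002). Maiale et al. (2021) used that formula to prove a boundary Harnack principle under geometric hypotheses. We also adapt Campanato iteration, the localisation method for removable singularities of Harvey and Polking (1970), the exceptional families of Fuglede (1957), and the telescoping identity of Meyer (1981). The principal eigenfunction was suggested as an ADF by Dalton et al. (2024, Section 3.3).

### 1.2 Contributions

We prove universality of (1) in the norm $\|u\|_\infty+\|\Delta u\|_2$ on a large class of non-smooth domains. On these domains $u$ need not belong to $H^2$, and $u/\phi$ need not extend continuously to $\bar\Omega$, so the quotient cannot be approximated directly as in the smooth case. We use instead two estimates that hold on every bounded domain, Lemmas 13(a) and 16. We then prove three sharpness results and identify the limiting residual of the posterior mean.

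Section 2 gives the definitions, Section 3 states the results and Section 4 concludes. Quoted results are collected in Appendix A, and the proofs are in Appendix B.

## 2. Preliminaries

### 2.1 Definitions and Notation

Throughout, $\Omega\subset\mathbb R^D$ is bounded, open and connected, and $D\ge2$. Let $\mathcal H_{bc}$ be the space of continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$. We extend them by zero. Unless stated otherwise, $\Delta$ is the distributional Laplacian *in $\Omega$*, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. For $2\le p\le\infty$ put

$$\mathcal V_p=\{u\in\mathcal H_{bc}:\Delta u\in L^p(\Omega)\},\qquad \|u\|_{\mathcal V_p}=\|u\|_\infty+\|\Delta u\|_p,\qquad \mathcal V=\mathcal V_2 .$$

We write $A=-\Delta$ for the Dirichlet Laplacian on $L^2(\Omega)$, and $G$ for its Green function with a fixed pole. The domain is *regular* if $G$ tends to zero at every boundary point. An exterior cone condition suffices.

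A set $E$ is *polar*, or has zero capacity, if there are functions of arbitrarily small $H^1(\mathbb R^D)$ norm that are at least 1 almost everywhere on a neighbourhood of $E$. Countable unions and diffeomorphic images of polar sets are polar, as are sets of $\sigma$-finite $(D-2)$-dimensional Hausdorff measure (Adams and Hedberg, 1996). "Quasi-everywhere" (q.e.) means outside a polar set.

### 2.2 Kernels

**Definition 1 ($C^2$-universal kernel)** *A kernel $k\in C^4(\mathbb R^D\times\mathbb R^D)$ is $C^2$-universal if every $v\in C_c^\infty(\mathbb R^D)$ can be approximated by elements of its RKHS $\mathcal H_k$, uniformly on $\bar\Omega$ together with all derivatives of order at most two.*

Squared-exponential kernels and Matérn kernels of smoothness greater than 2 are examples. Their RKHSs contain all real functions with Fourier transform in $C_c^\infty$, and these are dense in the Schwartz space.

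For $k$ as in Definition 1, $\mathcal H_k$ embeds continuously in $C^2$ on compact sets. Moreover $\mathcal H_{\tilde k}=\{\phi v:v\in\mathcal H_k\}$, with the quotient norm (Steinwart and Christmann, 2008, Corollary 4.36 and Theorem 4.21).

**Definition 2 (Graph universal kernel)** *The kernel $\tilde k$ is graph universal if $\mathcal H_{\tilde k}$ is a dense subspace of $\mathcal V$.*

### 2.3 Domains

Let $\delta\in(0,1/16]$ be the constant, depending only on $D$, that is fixed in Appendix B.1.

**Definition 3 (Singular set)** *A point $\xi\in\partial\Omega$ is flat if for every sufficiently small $r>0$ there is a unit vector $\nu$, which may depend on $r$, such that*

$$\{x\in B(\xi,r):(x-\xi)\cdot\nu>\delta r\}\subset\Omega\cap B(\xi,r)\subset\{x:(x-\xi)\cdot\nu>-\delta r\}.\tag{2}$$

*The singular set $\Sigma$ consists of the boundary points that are not flat. If $D=2$, we also remove from $\Sigma$ all Lipschitz points, that is, points near which $\Omega$ is a rotated Lipschitz epigraph.*

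No uniformity in $\xi$ is required, and $\Sigma$ need not be closed.

**Example 1** The set $\Sigma$ is polar for:

- every convex domain, since the points with more than one supporting hyperplane have $\sigma$-finite $(D-2)$-measure (Anderson and Klee, 1952);
- every domain that is locally a $C^1$ epigraph outside a set of $\sigma$-finite $(D-2)$-measure, including polyhedra and piecewise smooth domains with corners, edges or cusps;
- every Lipschitz domain with local Lipschitz constants at most $\delta$;
- every Lipschitz domain in the plane.

### 2.4 Approximate Distance Functions

**Definition 4 (Admissible ADF)** *For an ADF $\phi$, let*

$$Z_\phi=\Big\{\xi\in\partial\Omega:\ \liminf_{\Omega\ni x\to\xi}\phi(x)/G(x)=0\Big\}.$$

*We call $\phi$ admissible if $\phi\in\mathcal V_\infty$, the set $Z_\phi$ is polar, and $G(x)=O(|x-\xi|)$ as $x\to\xi$ for each $\xi\in Z_\phi$.*

**Example 2** If $\phi$ is superharmonic, then $Z_\phi=\emptyset$ by the minimum principle. Hence the torsion function $A^{-1}1$ and the principal eigenfunction of $A$ are admissible on every regular domain.

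**Example 3** On a convex polytope, the product of the affine distances to the facet hyperplanes is admissible. Here $G\le C\operatorname{dist}(\cdot,\partial\Omega)$ near the boundary, so $Z_\phi$ lies in the faces of dimension at most $D-2$.

## 3. Theoretical Results

In this section $k$ is any $C^2$-universal kernel, and a polygon is the interior of a simple closed polygonal curve.

### 3.1 Graph Universality of the Boundary Constrained Kernel

Our main result is proved in Appendix B.1.

**Theorem 5 (Graph universal boundary constrained kernel)** *Suppose that $\Sigma$ is polar and $\phi$ is admissible. Then $\tilde k$ is graph universal. That is, $\mathcal H_{\tilde k}\subset\mathcal V$, and for every $u\in\mathcal V$ and $\varepsilon>0$ there is $\tilde u\in\mathcal H_{\tilde k}$ with*

$$\|u-\tilde u\|_\infty+\|\Delta u-\Delta\tilde u\|_2\le\varepsilon .$$

**Remark 6** Since $C_c^\infty(\Omega)\subset\mathcal V$, this conclusion implies uniform density in $\mathcal H_{bc}$. On convex domains it gives density in $H^2\cap H_0^1$, by $H^2$ regularity (Grisvard, 1985, Chapter 3). The norm of $\mathcal V$ controls the $H^1$ norm, so bounded lower order terms may be added to $\Delta$. The proof uses only the approximation property in Definition 1, and so applies equally to $C^2$ neural networks with that property.

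### 3.2 Sharpness

Uniform density requires no hypothesis on $\phi$ or $\Omega$. Graph universality does, as the next two results show. They are proved in Appendices B.2 and B.3. The first applies the classical corner obstruction to (1).

**Proposition 7 (Re-entrant corners)** *Let $\Omega$ be a polygon with a re-entrant vertex $\xi$, and let $\phi$ be an ADF with $\phi(x)=O(|x-\xi|)$. For every non-zero $f\in L^2(\Omega)$ with $f\ge0$,*

$$\inf\{\|\Delta\tilde u+f\|_2:\tilde u\in\mathcal H_{\tilde k}\cap\mathcal V\}>0 .$$

This covers every Lipschitz ADF, and also the R-equivalence join used on a non-convex polygon by Dalton et al. (2024, Section 5.2.4). With the torsion function as ADF, the infimum is zero by Theorem 5.

**Theorem 8 (Sharpness)**

*(a) Let $\Omega$ be a $C^\infty$ domain or a polygon, and let $\phi\in\mathcal V_\infty$ be an ADF. Then $\tilde k$ is graph universal if and only if $\phi$ is admissible.*

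*(b) Let $E\subset\mathbb R^{D-1}\times\{0\}$ be compact and not polar. There is a regular domain with $\Sigma=E$ on which no ADF makes $\tilde k$ graph universal.*

*(c) For each $p>2$ there is a polygon on which no ADF makes $\mathcal H_{\tilde k}\cap\mathcal V_p$ dense in $\mathcal V_p$.*

### 3.3 Connection to Posterior Consistency

Let $f\in L^2(\Omega)$, and observe $y_i=f(x_i)+\epsilon_i$ at independent uniform points $x_i\in\Omega$. The errors are i.i.d., centred, square integrable and independent of the points. For $-\Delta u=f$ and a likelihood with variance $N\tau$, the BCGP posterior mean is

$$\hat u_{N,\tau}=\operatorname*{argmin}_{u\in\mathcal H_{\tilde k}}\ \frac1N\sum_{i=1}^N\big(y_i+\Delta u(x_i)\big)^2+\tau\|u\|_{\mathcal H_{\tilde k}}^2 .$$

A standard regularisation argument, given in Appendix B.4, yields the following.

**Proposition 9 (Limiting residual)** *If $\phi\in\mathcal V$, then almost surely*

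$$\lim_{\tau\downarrow0}\lim_{N\to\infty}\|\Delta\hat u_{N,\tau}+f\|_2=\inf_{\tilde u\in\mathcal H_{\tilde k}}\|\Delta\tilde u+f\|_2 .$$

*Under the hypotheses of Theorem 5 this limit is zero. In the same iterated limit, $\hat u_{N,\tau}$ then converges to $A^{-1}f$ in $H_0^1(\Omega)$, and uniformly if $D\le3$.*

## 4. Conclusions

On a regular domain with polar singular set, one superharmonic ADF with bounded Laplacian and a standard kernel suffice to approximate every solution of Poisson's equation together with its forcing term. No explicit expansion at corners or edges is needed.

Theorem 5 gives no rates and concerns only Dirichlet conditions. It also leaves open the case of general Lipschitz domains in dimension $D\ge3$, whose singular sets need not be polar.

## Appendix A. Background Material

### A.1 Quoted Results

The first result is Theorem 1.3 of Caffarelli et al. (2002), with the weighted energies on its right-hand side bounded by $L^2$ norms. See also Petrosyan et al. (2012, Chapter 2).

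**Theorem 10 (Almost monotonicity)** *Let $w_1,w_2:\mathbb R^D\to[0,1]$ be continuous, with $w_1w_2=0$ and $\Delta w_i\ge-1$ on $\mathbb R^D$. Then for $0<\rho\le1/2$,*

$$\prod_{i=1}^2\rho^{-2}\int_{B(0,\rho)}|\nabla w_i|^2|x|^{2-D}dx\le C(D).$$

In the next theorem, (i) is the quasisymmetric extension property of conformal maps of quasidiscs (Ahlfors, 1963; Astala et al., 2009), and (ii) is due to Dahlberg (1977).

**Theorem 11 (Planar Lipschitz domains)** *Let $U\subset\mathbb R^2$ be a bounded, simply connected Lipschitz domain. Let $F$ map $U$ conformally onto the unit disc, and let $\omega$ be harmonic measure at $F^{-1}(0)$. There are $C$ and $\alpha\in(0,1]$ such that:*

*(i) $F$ extends to a homeomorphism of the plane with $|F(x)-F(a)|\le C\max(t^\alpha,t^{1/\alpha})|F(y)-F(a)|$, where $t=|x-a|/|y-a|$;*

*(ii) $\omega$ has a density $q$ with respect to arc length $\sigma$, and $\int_{B(\xi,R)}q^2d\sigma\le CR^{-1}\omega(B(\xi,R))^2$ for $\xi\in\partial U$ and $R\le2\operatorname{diam}U$.*

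We use two more facts.

*Quasi-continuity* (Adams and Hedberg, 1996). A function in $H^1_{loc}$ has a quasi-continuous representative, which is unique q.e. A sequence converging in $H^1_{loc}$ has a subsequence whose representatives converge q.e. to that of the limit.

*Corner expansion* (Grisvard, 1985, Section 4.4). Take polar coordinates $(r,\vartheta)$ at a polygon vertex of opening $\pi/\lambda$, where $1/2<\lambda<1$. Near the vertex, each $w\in\mathcal V_\infty$ is a multiple of $S=r^\lambda\sin\lambda\vartheta$ plus a function in $W^{2,q}$ for some $q>2$.

### A.2 Elementary Properties of $\mathcal V$

**Lemma 12** *(a) $\mathcal V\subset H_0^1(\Omega)$, and $\|\nabla w\|_2^2\le\|w\|_2\|\Delta w\|_2$ for $w\in\mathcal V$.*

*(b) If $w\in\mathcal V_\infty$, then its positive and negative parts satisfy $\Delta w^\pm\ge-\|\Delta w\|_\infty$ as distributions on $\mathbb R^D$.*

*(c) If $w\in\mathcal V$ and $v$ is $C^2$ near $\bar\Omega$, then $\|wv\|_{\mathcal V}\le C\|w\|_{\mathcal V}\|v\|_{C^2(\bar\Omega)}$.*

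**Proof** We have $w\in H^2_{loc}(\Omega)$, and for $t>0$ the functions $(\pm w-t)^+$ have compact support in $\Omega$. For (a), test $\Delta w$ against their difference and let $t\downarrow0$. For (b), apply Kato's inequality to each and let $t\downarrow0$. Part (c) follows from (a) and the product rule. ∎

## Appendix B. Proofs of Theoretical Results

### B.1 Proof of Theorem 5

**Proof** By Lemma 12(c), $\mathcal H_{\tilde k}\subset\mathcal V$, and its closure $\mathcal M$ contains $\phi v$ for every $v\in C_c^\infty(\mathbb R^D)$.

The space $\mathcal M$ also contains every $g\in C_c^\infty(\Omega)$. Indeed, $\phi\in C^1(\Omega)\cap H^2_{loc}(\Omega)$, so $g/\phi$ is continuous, compactly supported and in $H^2$. Its mollifications $v_t$ converge uniformly and in $H^2$, and hence $\phi v_t\to g$ in $\mathcal V$.

**Reduction.** If $f\in C_c^\infty(\Omega)$, Harnack's inequality in the pole of the Green function gives

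$$|A^{-1}f|\le C_fG\quad\text{near }\partial\Omega.\tag{3}$$

Admissibility forces $G\to0$ at every boundary point, so $A^{-1}f\in\mathcal V_\infty$.

These functions are dense in $\mathcal V$. Given $u\in\mathcal V$, set $u_t=(1+tA)^{-1}u$. Then $Au_t\to Au$ in $L^2$ as $t\downarrow0$. The resolvent is a contraction on $L^\infty$, so

$$\|u_t-u\|_\infty\le2\|u-g\|_\infty+t\|\Delta g\|_\infty\qquad\text{for all }g\in C_c^\infty(\Omega).$$

Thus $u_t\to u$ uniformly. The function $Au_t=(u-u_t)/t$ is bounded, so it is a limit in $L^D$ of functions $f\in C_c^\infty(\Omega)$. Density now follows from $\|A^{-1}f\|_\infty\le C\|f\|_D$.

It therefore suffices to fix $u=A^{-1}f$ with $f\in C_c^\infty(\Omega)$ and show that $u\in\mathcal M$.

**Local errors.** Let $\mathcal Q_j$, $j\ge0$, be the family of half-open dyadic cubes of side $2^{-j}$ that meet $\partial\Omega$. Write $\ell_Q$ for the side of $Q$, and $aQ$ for the concentric open cube of side $a\ell_Q$. Define

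$$[w]_Q=\sup_{4Q}|w|+\ell_Q^{7/4}\|\Delta w\|_\infty,\qquad m_Q=\min_{c\in\mathbb R}\,[u-c\phi]_Q,$$

and let $c_Q$ be a minimiser. Call $E\subset\partial\Omega$ *negligible* if there are weights $b_Q\ge0$ with

$$\sum_Qb_Q^2\ell_Q^{D-4}m_Q^2<\infty,\qquad\sum_{Q\ni\xi}b_Q=\infty\quad\text{for all }\xi\in E.\tag{4}$$

Replacing $b_Q$ by $\min(b_Q,1)$, we may take $b_Q\le1$. A countable union of negligible sets is negligible: add the weights, multiplied by sufficiently small positive constants.

For $n\ge1$ let

$$E_n=\{\xi\in\partial\Omega:|u|\le n\phi\text{ on }B(\xi,1/n)\},$$

and let $\Gamma_n$ be the set of boundary points at which (2) can be satisfied for every $r\le1/n$. Both sequences increase. By (3), the sets $E_n$ cover $\partial\Omega\setminus Z_\phi$. Constants $C_n$ may depend on $n,u,\phi,\Omega$, but not on the point or the scale.

We need four lemmas, which are proved in Appendices B.1.1–B.1.4.

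**Lemma 13** *Let $\xi\in E_n$ and $0<r\le1/(4n)$.*

*(a) There is $c\in[-n,n]$ with $\sup_{B(\xi,r)}|u-c\phi|\le C_nr$.*

*(b) If also $\xi\in\Gamma_n$, and $\delta$ is small enough in terms of $D$, the same holds with $C_nr^{7/4}$ on the right.*

**Lemma 14** *Let $D=2$. Every Lipschitz point has a neighbourhood $W$ such that, for each $n$, the sum of $\ell_Q^{-2}m_Q^2$ over the cubes $Q\in\mathcal Q_j$ meeting $W\cap E_n$ is bounded uniformly in $j$.*

**Lemma 15** *If $E\subset\partial\Omega$ is polar, there are $b_Q\ge0$ with $\sum_Qb_Q^2\ell_Q^{D-2}<\infty$ and $\sum_{Q\ni\xi}b_Q=\infty$ for all $\xi\in E$.*

**Lemma 16** *For $Q$ in a finite subfamily of $\bigcup_j\mathcal Q_j$, let $w_Q\in\mathcal V_\infty$ and $\chi_Q\in C_c^\infty(2Q)$, with $|\nabla^m\chi_Q|\le\Lambda\ell_Q^{-m}$ for $0\le m\le3$. Then*

$$\Big\|\Delta\sum_Q\chi_Qw_Q\Big\|_2^2\le C(D,\Lambda)\sum_Q\ell_Q^{D-4}[w_Q]_Q^2 .$$

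**The boundary is negligible.** It is covered by countably many sets of the following four kinds. In each case, cubes that miss the set receive weight zero. Bounds on $m_Q$ are needed only for small cubes, because finitely many cubes do not affect (4).

**Case I:** $\{\xi\in Z_\phi:|u(x)|\le n|x-\xi|\text{ for all }x\}$. These sets cover $Z_\phi$, by (3) and admissibility. Taking $c=0$ gives $m_Q\le C_n\ell_Q$. The set is polar, so Lemma 15 gives (4).

**Case II:** $\Sigma\cap E_n$. Lemma 13(a) gives $m_Q\le C_n\ell_Q$, and Lemma 15 applies again.

**Case III:** $\Gamma_n\cap E_n$. Lemma 13(b) gives $m_Q\le C_n\ell_Q^{7/4}$. For $\xi\in\Gamma_n$ and $r\le1/n$, the set $\Gamma_n\cap B(\xi,r)$ lies in a slab of width $2\delta r$. It is therefore covered by at most $C(D)\delta^{1-D}$ balls of radius $\delta r$ centred in $\Gamma_n$.

We fix $\delta$ so small that Lemma 13(b) holds and $C(D)\le\delta^{-1/4}$. Iterating the covering shows that at most $C_n2^{j(D-3/4)}$ cubes of $\mathcal Q_j$ meet $\Gamma_n$. With $b_Q=1$, the first sum in (4) is then at most $C_n\sum_j2^{-j/4}$.

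**Case IV:** $D=2$, and $W\cap E_n$ with $W$ from Lemma 14. Countably many such $W$ cover the Lipschitz points. The weights $b_Q=1/(j+1)$ for $Q\in\mathcal Q_j$ satisfy (4).

**Construction of the approximation.** Fix weights $b_Q\in[0,1]$ satisfying (4) for $E=\partial\Omega$. Let $\eta_Q\in C_c^\infty(2Q)$ be rescaled copies of one non-negative function, with $\eta_Q=1$ on $Q$. Given $J$, put

$$S_j=\sum_{i=J}^j\sum_{Q\in\mathcal Q_i}b_Q\eta_Q,\qquad S_{J-1}=0 .$$

Then $|\nabla^mS_j|\le C2^{jm}$ for $1\le m\le3$. By (4) and compactness, $S_{J'}>1$ on $\partial\Omega$ for some $J'\ge J$.

Fix a smooth non-decreasing $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[1,\infty)$. The function $\chi=\Phi(S_{J'})$ equals 1 near $\partial\Omega$. Telescoping gives $\chi=\sum_Qb_Q\chi_Q$, summed over the levels $J\le j\le J'$, where

$$\chi_Q=\eta_Q\int_0^1\Phi'\big((1-t)S_{j-1}+tS_j\big)\,dt\ \ge0\qquad(Q\in\mathcal Q_j).$$

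These functions satisfy the bounds of Lemma 16 with $\Lambda$ independent of $J$ and $J'$. Now write

$$u=(1-\chi)u+\phi\sum_Qb_Qc_Q\chi_Q+z,\qquad z=\sum_Q\chi_Q\,b_Q(u-c_Q\phi).$$

The first term is in $C_c^\infty(\Omega)$, so the first two terms belong to $\mathcal M$. Since $\chi\le1$, and by Lemma 16,

$$\|z\|_\infty\le\sup_{\ell_Q\le2^{-J}}m_Q,\qquad\|\Delta z\|_2^2\le C\sum_{\ell_Q\le2^{-J}}b_Q^2\ell_Q^{D-4}m_Q^2 .$$

As $J\to\infty$, the first bound tends to zero because $m_Q\le[u]_Q$ and $u$ vanishes continuously on $\partial\Omega$. The second tends to zero by (4). Hence $u\in\mathcal M$. ∎

#### B.1.1 Proof of Lemma 13

**Proof** Take $\xi=0$, and write $B_r=B(0,r)$ and $K=\|u\|_{\mathcal V_\infty}+n\|\phi\|_{\mathcal V_\infty}$.

*(a)* Let $\langle\cdot\rangle$ denote the average over $B_{2r}$. Put $c=\langle u\rangle/\langle\phi\rangle\in[-n,n]$ and $w=u-c\phi$. Then $w^+$ and $w^-$ have the same average $s$. Since $w^+w^-=0$, the Cauchy–Schwarz and Poincaré inequalities give

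$$s^2=-\big\langle(w^+-s)(w^--s)\big\rangle\le Cr^2\big\langle|\nabla w^+|^2\big\rangle^{1/2}\big\langle|\nabla w^-|^2\big\rangle^{1/2}.$$

By Lemma 12(b), Theorem 10 applies to $w^\pm/K$ with $\rho=2r$. It bounds the right side by $CK^2r^2$. For $x\in B_r$, the sub-mean value inequality on $B(x,r)$ now gives $w^\pm(x)\le2^Ds+CKr^2\le CKr$.

*(b) One step.* We first work at unit scale, with constants depending only on $D$. Suppose (2) holds with $r=1$, and write $t=x\cdot\nu$. Let $w\in\mathcal V_\infty$, $a\in\mathbb R$, and

$$e\ge\sup_{B_1}|w-at^+|+\|\Delta w\|_\infty,\qquad L=e+|a| .$$

In $B_1$ we have $w^\pm\le L$ and $\Delta w^\pm\ge-L$, and $w=0$ where $t\le-\delta$. Comparison on half-balls of radius $1/8$ based on $\{t=-\delta\}$ gives

$$|w|\le C\delta L\quad\text{on }B_{3/4}\cap\{t\le\delta\}.\tag{5}$$

The half-ball $U=B(\delta\nu,1/2)\cap\{t>\delta\}$ lies in $\Omega\cap B_{3/4}$. On $U$ write $w-a(t-\delta)=z_1+z_2$, where $z_2$ is harmonic and its boundary values are those of $w-a(t-\delta)$ truncated at $\pm C\delta L$. Then $|z_2|\le C\delta L$. By (5), $z_1$ vanishes on the flat face of $U$, and $|z_1|+|\Delta z_1|\le C(e+\delta|a|)$.

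Odd reflection and the interior $C^{1,7/8}$ estimate give a number $b$ with

$$|b|\le C(e+\delta|a|),\qquad|z_1-b(t-\delta)|\le C(e+\delta|a|)\,|x-\delta\nu|^{15/8}\quad\text{on }U .$$

Use this where $t>\delta$, noting that $|x-\delta\nu|\le|x|$ there, and use (5) elsewhere. For $\theta\le1/4$ we obtain

$$\sup_{B_\theta}|w-(a+b)t^+|\le C\theta^{15/8}e+C\delta(e+|a|).\tag{6}$$

*Iteration.* Let $r_i=\theta^i/n$, and let $\nu_i$ satisfy (2) at radius $r_i$. Then $|\nu_{i+1}-\nu_i|\le4\delta/\theta$. Otherwise the point of norm $r_{i+1}/2$ in the direction $\nu_{i+1}-\nu_i$ would lie in $\Omega$ by (2) at radius $r_{i+1}$, and outside $\Omega$ by (2) at radius $r_i$.

Fix $N\ge0$ and put $y=r_N\nu_N/2\in\Omega$. Let $c=u(y)/\phi(y)\in[-n,n]$ and $w=u-c\phi$. Starting from $a_0=0$, set

$$e_i=r_i^{-1}\sup_{B_{r_i}}|w-a_i(x\cdot\nu_i)^+|+Kr_i,$$

and obtain $a_{i+1}=a_i+b$ by applying (6) to $w(r_i\,\cdot)/r_i$. For some $C_1=C_1(D)\ge1$,

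$$|a_{i+1}-a_i|\le C_1(e_i+\delta|a_i|),\qquad e_{i+1}\le C_1\theta^{7/8}e_i+C_1\delta\theta^{-1}(e_i+|a_i|).$$

Put $\gamma=1/(4C_1)$. Choose $\theta\le1/4$ with $C_1\theta^{1/8}\le1/3$. Then require $\delta\le\gamma$ and $C_1\delta/\theta\le\gamma\theta^{3/4}/3$. It follows that

$$e_{i+1}\le\theta^{3/4}\max(e_i,\gamma|a_i|).$$

If $e_i<\gamma|a_i|$, then $|a_{i+1}|\ge|a_i|/2$. Since $\theta^{3/4}<1/2$, this gives $e_{i+1}<\gamma|a_{i+1}|$. So the inequality $e_i<\gamma|a_i|$ persists once it holds.

It fails at $i=N$, because $w(y)=0$ gives $|a_N|\le2e_N$. It therefore fails for all $i\le N$, and $e_N\le\theta^{3N/4}e_0$. As $e_0\le K(n+1)$,

$$\sup_{B_{r_N}}|w|\le3r_Ne_N\le C_nr_N^{7/4}.$$

Choosing $N$ with $r_{N+1}<r\le r_N$ completes the proof. ∎

#### B.1.2 Proof of Lemma 14

**Proof** Let $\xi_0$ be a Lipschitz point. Choose a simply connected Lipschitz domain $U\subset\Omega$ that coincides with $\Omega$ in a ball $B(\xi_0,2\rho)$, and set $W=B(\xi_0,\rho)$. Constants may depend on $U$, and it suffices to treat small $\ell=2^{-j}$.

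With the notation of Theorem 11, put $\psi=1-|F|^2$ and $s(\xi,R)=\omega(B(\xi,R))$ for $\xi\in\partial U$. The map $F$ carries $\omega$ to normalised arc length. By Theorem 11(i), $s(\xi,R)$ is therefore comparable to $|F(y)-F(\xi)|$ when $|y-\xi|$ is comparable to $R\le2\operatorname{diam}U$. In particular, $\omega$ is doubling. The Green function of $U$ is

$$G_U(x,y)=\frac1{4\pi}\log\Big(1+\frac{\psi(x)\psi(y)}{|F(x)-F(y)|^2}\Big).$$

For each cube $Q$ in the sum, fix $\xi=\xi_Q\in Q\cap W\cap E_n$ and define

$$e_Q=\sum_RR^2\,\frac{s(\xi,\ell)^2}{s(\xi,R)^2},$$

where $R$ runs over the powers of two in $[\ell,\operatorname{diam}U]$. We claim that, on $4Q\cap\Omega$, each $w\in\{u,\phi\}$ differs from a constant multiple of $\psi$ by $O(e_Q)$.

In $U$ write $w=h-\int_UG_U(\cdot,y)\Delta w(y)\,dy$, where $h$ is harmonic and vanishes on $\partial U\cap B(\xi_0,2\rho)$. Let $x\in4Q\cap\Omega$ and let $C_2$ be a large constant. There are three contributions.

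- By Schwarz reflection, $h/\psi$ is a smooth function of $F(x)$ up to the boundary arc. Hence $h(x)$ is a constant multiple of $\psi(x)$ plus $O(s(\xi,\ell)^2)$.
- For $|y-\xi|\le C_2\ell$, Theorem 11(i) gives $G_U(x,y)\le C\log(2+\ell/|x-y|)$. These $y$ contribute $O(\ell^2)$.
- For the other $y$ we have $|F(y)-F(\xi)|\ge2|F(x)-F(\xi)|$. If $|y-\xi|$ is comparable to $R$, expanding the logarithm and using $\psi\le2|F-F(\xi)|$ gives

$$G_U(x,y)=\frac{\psi(x)\psi(y)}{4\pi|F(\xi)-F(y)|^2}+O\Big(\frac{s(\xi,\ell)^2}{s(\xi,R)^2}\Big).$$

Integrating over dyadic annuli proves the claim.

Let $x_Q$ maximise $\psi$ on the closure of $4Q\cap\Omega$, and take $c=u(x_Q)/\phi(x_Q)\in[-n,n]$. Then $u-c\phi=c'\psi+O(ne_Q)$ for some constant $c'$. Evaluating at $x_Q$ shows that $c'\psi=O(ne_Q)$ too. Hence $m_Q\le C_n(e_Q+\ell^{7/4})$.

For fixed $R$, cover $\partial U$ by $O(1/R)$ balls of radius $R$ centred on $\partial U$. By Cauchy–Schwarz, $s(\xi_Q,\ell)^2\le C\ell\int_{B(\xi_Q,\ell)}q^2d\sigma$. Summing over the $\xi_Q$ in one such ball, Theorem 11(ii) and doubling give

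$$\sum_Q\frac{s(\xi_Q,\ell)^2}{s(\xi_Q,R)^2}\le C\frac\ell R,\qquad\text{and hence}\qquad\sum_Q\frac{s(\xi_Q,\ell)^4}{s(\xi_Q,R)^4}\le C\frac{\ell^2}{R^2}.$$

Summing now over all the cubes, Minkowski's inequality yields

$$\Big(\sum_Qe_Q^2\Big)^{1/2}\le C\sum_RR^2\big(R^{-3}\ell^2\big)^{1/2}\le C\ell .$$

There are $O(1/\ell)$ cubes, so $\sum_Q\ell^{-2}m_Q^2\le C_n(1+\ell^{1/2})$. ∎

#### B.1.3 Proof of Lemma 15

**Proof** Let $h\in H^1(\mathbb R^D)$ be at least 1 near $E$. Fix an even, non-negative mollifier $\rho\in C_c^\infty$, and put $\rho_j=2^{jD}\rho(2^j\cdot)$. Set $h_0=h*\rho_0$ and $h_j=h*(\rho_j-\rho_{j-1})$ for $j\ge1$, and let $b_Q=\sup_Q|h_j|$ for $Q\in\mathcal Q_j$.

If $\xi\in E$, then $\sum_{j\le J}h_j(\xi)=h*\rho_J(\xi)\ge1$ for large $J$. Thus $\sum_{Q\ni\xi}b_Q\ge1$. The Sobolev embedding on each cube gives

$$\sum_Qb_Q^2\ell_Q^{D-2}\le C\sum_{j\ge0}4^j\sum_{m=0}^D4^{-jm}\|\nabla^mh_j\|_{L^2(\mathbb R^D)}^2 .$$

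For $j\ge1$, the Fourier transform of $\rho_j-\rho_{j-1}$ at $\zeta$ is bounded by $Ct_j^2(1+t_j)^{-D-2}$, where $t_j=2^{-j}|\zeta|$. Also $\sum_j4^jt_j^4(1+t_j)^{-4}\le C|\zeta|^2$. By Plancherel's theorem, the right side above is at most $C\|h\|_{H^1}^2$.

Finally, add the weights obtained from a sequence of such functions $h$ whose norms are summable. ∎

#### B.1.4 Proof of Lemma 16

**Proof** Write $\mu_Q=[w_Q]_Q$ and $M_j^2=\sum_{Q\in\mathcal Q_j}\ell_Q^{D-4}\mu_Q^2$. All sums are restricted to the given family. Since $w_Q\in H_0^1(\Omega)$, Caccioppoli's inequality gives

$$\|w_Q\|_{L^2(3Q)}+\ell_Q\|\nabla w_Q\|_{L^2(3Q)}\le C\ell_Q^{D/2}\mu_Q.\tag{7}$$

The cubes $3Q$ of one level have bounded overlap. In $\Omega$,

$$\Delta\sum_Q\chi_Qw_Q=2\operatorname{div}\sum_Qw_Q\nabla\chi_Q-\sum_jP_j+\sum_jR_j,\tag{8}$$

where $P_j=\sum_{Q\in\mathcal Q_j}w_Q\Delta\chi_Q$ and $R_j=\sum_{Q\in\mathcal Q_j}\chi_Q\Delta w_Q$. We bound the squared norm of each of the three terms by $C\sum_jM_j^2$.

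*The divergence term.* Let $\theta_Q\in C_c^\infty(3Q)$ be non-negative, with $|\nabla^m\theta_Q|\le C\ell_Q^{-1-m}$ for $0\le m\le2$. Put $Y_j=\sum_{Q\in\mathcal Q_j}\theta_Qw_Q^+$. By Lemma 12(b), as distributions on $\mathbb R^D$,

$$-\Delta Y_j\le H_j:=\sum_{Q\in\mathcal Q_j}\big(\theta_Q\ell_Q^{-2}\mu_Q-2\nabla\theta_Q\cdot\nabla w_Q^+-w_Q^+\Delta\theta_Q\big).$$

By (7), $\|Y_j\|_2\le C2^{-j}M_j$ and $\|H_j\|_2\le C2^jM_j$. Since $Y_j$ is non-negative, we may test the inequality for $Y_i$ against it. For $i\le j$ this gives

$$\int\nabla Y_i\cdot\nabla Y_j\le\int H_iY_j\le C2^{i-j}M_iM_j .$$

Upper bounds on the cross terms suffice, so $\|\nabla\sum_jY_j\|_2^2\le C\sum_jM_j^2$. The same holds with $w_Q^-$ in place of $w_Q^+$.

Each component of $\nabla\chi_Q$ is a difference of two such functions $\theta_Q$: add and subtract $\Lambda\ell_Q^{-1}$ times a cutoff equal to 1 on $2Q$. This proves the required bound for the full gradient of $\sum_Qw_Q\nabla\chi_Q$.

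*The terms $R_j$.* We have $\|\Delta w_Q\|_\infty\le\ell_Q^{-7/4}\mu_Q$, so $\|R_j\|_2\le C2^{-j/4}M_j$. The bound follows from the Cauchy–Schwarz inequality.

*The terms $P_j$.* We have $P_j\in H_0^1(\Omega)$, and (7) gives $\|P_j\|_2+2^{-j}\|\nabla P_j\|_2\le CM_j$. Moreover $P_j=\operatorname{div}V_j+R_j$ in $\Omega$, where

$$V_j=\sum_{Q\in\mathcal Q_j}(w_Q\nabla\chi_Q-\chi_Q\nabla w_Q),\qquad\|V_j\|_2\le C2^{-j}M_j .$$

For $0\le i\le j$, integration by parts gives

$$\Big|\int P_iP_j\Big|\le\|\nabla P_i\|_2\|V_j\|_2+\|P_i\|_2\|R_j\|_2\le C2^{-(j-i)/4}M_iM_j .$$

Summing over $i$ and $j$ completes the proof. ∎

### B.2 Proof of Proposition 7

**Proof** Let the opening at $\xi$ be $\pi/\lambda$, so that $1/2<\lambda<1$. For $m\in\{1,2\}$ and $\beta=m\lambda$, write

$$w_m(r)=\frac{2\lambda}\pi\int_0^{\pi/\lambda}w(r,\vartheta)\sin\beta\vartheta\,d\vartheta .$$

Let $w\in\mathcal V_p$. Testing $\Delta w$ against functions $\eta(r)\sin\beta\vartheta$ gives, for small $r$,

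$$\big(r^{2\beta+1}(r^{-\beta}w_m)'\big)'=r^{\beta+1}(\Delta w)_m .$$

Integrate from 0. The constant of integration vanishes because $w_m$ is bounded. Hölder's inequality then gives $|(r^{-\beta}w_m)'|\le Cr^{1-\beta-2/p}\|\Delta w\|_p$. Therefore

$$\kappa_m(w)=\lim_{r\downarrow0}r^{-m\lambda}w_m(r)\quad\text{is a continuous functional on }\mathcal V_p\text{ if }m\lambda<2-2/p.\tag{9}$$

Take $p=2$ and $m=1$. Every $\tilde u\in\mathcal H_{\tilde k}\cap\mathcal V$ is $O(r)$, so $\kappa_1(\tilde u)=0$.

On a polygon, $A^{-1}$ is bounded from $L^2$ to $\mathcal V$. The function $u=A^{-1}f$ is positive and superharmonic. By Hopf's lemma, $u\ge cS$ on a small arc $r=r_0$ for some $c>0$. The minimum principle extends this to the enclosed sector. Hence

$$c\le\kappa_1(u)=\kappa_1(u-\tilde u)\le C\|\Delta\tilde u+f\|_2 .\qquad∎$$

### B.3 Proof of Theorem 8

**Proof** If $\tilde k$ is graph universal, then $\phi\in\mathcal V$. Indeed, some $v\in\mathcal H_k$ is positive on $\bar\Omega$, and Lemma 12(c) applies to $(\phi v)(1/v)$.

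Suppose that, in suitable coordinates, the graph $t=g(x')$ of a smooth function over a ball lies in $\partial\Omega$, and that a layer above this graph lies in $\Omega$. By local $H^2$ regularity,

$$Tw(x',s)=\partial_tw\big(x',g(x')+|s|\big)$$

defines a continuous map from $\mathcal V$ to $H^1_{loc}$ near $\{s=0\}$. For $\phi\in\mathcal V$ and $v\in\mathcal H_k$, the product rule gives, for quasi-continuous representatives,

$$T(\phi v)=v(x',g(x'))\,T\phi\quad\text{q.e. on }\{s=0\}.\tag{10}$$

With a suitable cutoff $\eta$, the function $w=\eta\,(t-g)^+$ belongs to $\mathcal V$ and has $Tw=1$ on any prescribed compact part of $\{s=0\}$.

*(a)* Sufficiency is Theorem 5. Conversely, let $\tilde k$ be graph universal. Approximate the function $w$ above, and pass to a subsequence whose images under $T$ converge q.e. By (10), $T\phi\ne0$ q.e. on $\{s=0\}$.

Near a smooth boundary point, $\phi$ is $C^1$ up to the boundary and $G\le C\operatorname{dist}(\cdot,\partial\Omega)$. Points with $T\phi\ne0$ are therefore not in $Z_\phi$. A polygon has finitely many vertices, so $Z_\phi$ is polar.

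At smooth points and convex vertices, an exterior ball gives $G(x)=O(|x-\xi|)$. It remains to show that a re-entrant vertex $\xi$ is not in $Z_\phi$. Apply the corner expansion to $\phi$, and to $G$ with its pole cut off. This gives $\phi=cS+\phi_0$ and $G=c'S+G_0$, where $\phi_0$ and $G_0$ are Lipschitz and vanish on the two edges. Both remainders are $O(\operatorname{dist}(\cdot,\partial\Omega))$, which is $o(S)$. If $\xi\in Z_\phi$, then $c=0$ and $\phi=O(r)$. Proposition 7 then contradicts graph universality.

*(b)* Regard $E$ as a subset of $\{|x'|<R\}\subset\mathbb R^{D-1}$, and choose a smooth $h:\mathbb R^{D-1}\to[0,1]$ with zero set $E$. Put $g=h\sqrt{R^2-|x'|^2}$ and

$$\Omega=B(0,2R)\setminus\{(x',t):|x'|\le R,\ |t|\le g(x')\}.$$

This domain is connected, and it is smooth away from $E$. Near $E$ it is the disjoint union of the smooth pieces $\{t>g\}$ and $\{t<-g\}$, so it is regular. It has density one at each point of $E$, so $\Sigma=E$.

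Let $T^+$ be the operator $T$ for the upper piece, and $T^-$ its mirror image for the lower piece. Suppose $\tilde k$ is graph universal. The two graphs meet on $E$, so (10) shows that every $w\in\mathcal H_{\tilde k}$ satisfies

$$(T^+w,T^-w)\in\mathbb R\,(T^+\phi,T^-\phi)\quad\text{at q.e. point of }E .$$

By density and q.e. convergence of subsequences, this holds for every $w\in\mathcal V$. The functions $\eta\,(\pm t-g)^+$ give the vectors $(1,0)$ and $(0,1)$ on $E$. These cannot both be multiples of one vector, so $E$ is polar. This is a contradiction.

*(c)* Choose a polygon with a vertex $\xi$ of opening $\pi/\lambda$, where $1/2<\lambda<1-1/p$. By (9), $\kappa=(\kappa_1,\kappa_2)$ is continuous on $\mathcal V_p$. Radial cutoffs of $r^{m\lambda}\sin m\lambda\vartheta$ show that it maps onto $\mathbb R^2$.

Suppose $\mathcal H_{\tilde k}\cap\mathcal V_p$ is dense. It then contains some $w^*=\phi v^*$ with $\kappa_1(w^*)\ne0$. We have $v^*(\xi)\ne0$, since otherwise $w^*=O(r)$. Thus $w^*$ has constant sign near $\xi$. As $|\sin2\lambda\vartheta|\le2\sin\lambda\vartheta$,

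$$\int_0^{\pi/\lambda}|w^*\sin m\lambda\vartheta|\,d\vartheta=O(r^\lambda),\qquad m=1,2 .$$

Let $w=\phi v\in\mathcal H_{\tilde k}\cap\mathcal V_p$, and put $c=v(\xi)/v^*(\xi)$. Then $|w-cw^*|\le Cr|w^*|$ near $\xi$, so

$$(w-cw^*)_m(r)=O(r^{1+\lambda})=o(r^{2\lambda}),\qquad m=1,2 .$$

Hence $\kappa(w)=c\,\kappa(w^*)$. The continuous surjection $\kappa$ therefore maps a dense subspace into a line, which is impossible. ∎

### B.4 Proof of Proposition 9

**Proof** By the product rule, $-\Delta\tilde u(x)=\langle\tilde u,\Psi_x\rangle_{\mathcal H_{\tilde k}}$ for almost every $x$, where $\|\Psi_x\|\le C(1+|\nabla\phi(x)|+|\Delta\phi(x)|)$ is square integrable. Let $L=-\Delta:\mathcal H_{\tilde k}\to L^2(\Omega,dx/|\Omega|)$. The strong law of large numbers in separable Hilbert spaces gives, almost surely,

$$\frac1N\sum_i\Psi_{x_i}\otimes\Psi_{x_i}\to L^*L,\qquad\frac1N\sum_iy_i\Psi_{x_i}\to L^*f,$$

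with the first limit in Hilbert–Schmidt norm. Hence $\hat u_{N,\tau}\to(L^*L+\tau)^{-1}L^*f$ for every $\tau>0$.

By the spectral theorem, $L(L^*L+\tau)^{-1}L^*f$ converges as $\tau\downarrow0$ to the projection of $f$ onto the closure of the range of $L$. This proves the formula.

Under the hypotheses of Theorem 5, that closure contains $C_c^\infty(\Omega)$, so it is all of $L^2$. The last assertion follows because $A^{-1}$ is bounded from $L^2$ to $H_0^1$, and to $L^\infty$ when $D\le3$. ∎

## References

D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

L. V. Ahlfors. Quasiconformal reflections. *Acta Mathematica*, 109, 1963.

H. W. Alt, L. A. Caffarelli, and A. Friedman. Variational problems with two phases and their free boundaries. *Transactions of the American Mathematical Society*, 282, 1984.

R. D. Anderson and V. L. Klee. Convex functions and upper semi-continuous collections. *Duke Mathematical Journal*, 19, 1952.

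K. Astala, T. Iwaniec, and G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

J. Bona-Pellissier, G. Meanti, M. Santacesaria, and L. Rosasco. PIKS: Universal physics-informed kernel methods, 2026. arXiv:2607.27062.

L. A. Caffarelli, D. Jerison, and C. E. Kenig. Some new monotonicity theorems with applications to free boundary problems. *Annals of Mathematics*, 155, 2002.

M. Costabel and M. Dauge. Weighted regularization of Maxwell equations in polyhedral domains. *Numerische Mathematik*, 93, 2002.

B. E. J. Dahlberg. Estimates of harmonic measure. *Archive for Rational Mechanics and Analysis*, 65, 1977.

D. Dalton, A. Lazarus, H. Gao, and D. Husmeier. Boundary constrained Gaussian processes for robust physics-informed machine learning of linear partial differential equations. *Journal of Machine Learning Research*, 25:1–61, 2024.

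B. Fuglede. Extremal length and functional completion. *Acta Mathematica*, 98, 1957.

P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

R. Harvey and J. Polking. Removable singularities of solutions of linear partial differential equations. *Acta Mathematica*, 125, 1970.

K. Höllig, U. Reif, and J. Wipper. Weighted extended B-spline approximation of Dirichlet problems. *SIAM Journal on Numerical Analysis*, 39, 2001.

L. V. Kantorovich and V. I. Krylov. *Approximate Methods of Higher Analysis*. Interscience, 1958.

F. P. Maiale, G. Tortone, and B. Velichkov. The boundary Harnack principle on optimal domains, 2021. arXiv:2112.01217.

Y. Meyer. Remarques sur un théorème de J.-M. Bony. *Supplemento ai Rendiconti del Circolo Matematico di Palermo*, 1, 1981.

J. Müller and M. Zeinhofer. Notes on exact boundary values in residual minimisation. In *Mathematical and Scientific Machine Learning*, 2022.

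A. Petrosyan, H. Shahgholian, and N. Uraltseva. *Regularity of Free Boundaries in Obstacle-Type Problems*. American Mathematical Society, 2012.

V. L. Rvachev, T. I. Sheiko, V. Shapiro, and I. Tsukanov. On completeness of RFM solution structures. *Computational Mechanics*, 25, 2000.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

N. Sukumar and R. Roy. A Wachspress-based transfinite formulation for exactly enforcing Dirichlet boundary conditions on convex polygonal domains in physics-informed neural networks, 2026. arXiv:2601.01756.

N. Tepakbong, J. Fan, X. Zhou, and D.-X. Zhou. $H^2(\Omega)$ a priori error bounds for boundary-adapted PINNs solving elliptic Dirichlet problems, 2026. arXiv:2607.19167.
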